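# Explicit First Integrals for the Geometric Tests for Forward-Flatness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under constant rank conditions, the forward-flatness of a submersive discrete-time system is decided by a sequence of involutive distributions or by the dual sequence of integrable codistributions. To obtain a flat output, these sequences have so far been integrated with the Frobenius theorem. We show that, under the same conditions, no integration is needed. The first integrals of each codistribution arise from those of the preceding one by a local inversion and the substitution of constants. It follows that a system which satisfies the rank conditions and is forward-flat by merely continuous maps has a smooth, analytic or algebraic flat output whenever the system itself is smooth, analytic or algebraic. For algebraic systems, the rank conditions can be dropped if the flat output is allowed to be singular at the equilibrium. In this generic sense, rational forward-flat systems with irreducible generic fibre have rational flat outputs. Examples show the limits of these statements.

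## 1 Introduction

Flatness goes back to the work of Fliess, Lévine, Martin and Rouchon on continuous-time systems [5]. The trajectories of a flat system are parameterized by those of a flat output, which makes planning and tracking problems tractable. To use this parameterization, one has to find a flat output. Even for static feedback linearizable continuous-time systems, this amounts to solving differential equations, and polynomial systems may have only transcendental flat outputs.

For discrete-time systems, the corresponding notion with forward-shifts is forward-flatness [7], [9]. It can be tested with a sequence of distributions [8] or of codistributions [10], and Schrotshamer, Kolar and Schöberl proved in [16] that the two sequences annihilate each other. The tests involve no differential equations, but the subsequent construction of a flat output does, see [8], [9], [10] and also [15]. This construction consists of repeated state and input transformations. According to [16], the input transformations, which straighten out certain distributions, are also obtained by just normalizing some of the system equations. The state transformations still rely on the Frobenius theorem.

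This raises the question whether the remaining integration can be avoided as well. We show that it can, and prove the following for submersive systems.

1. At a regular equilibrium, i.e., under the constant rank conditions of the tests, all first integrals of both sequences are obtained from the system map by composition, local inversion and substitution of constants. If the test is positive, a flat output can be selected among them and the inputs.
2. At a regular equilibrium, forward-flatness by continuous maps implies forward-flatness by smooth, analytic or algebraic maps, according to the class of the system.
3. An algebraic system which is forward-flat by continuous maps at an arbitrary equilibrium has an algebraic flat output in a generic sense. This output can be chosen rational if the system map is rational with irreducible generic fibre.

The closest earlier results concern static feedback linearization, where linearizing coordinates can be built from iterates of the system map [6], [14], and where the lattice approach of [12] works with functions instead of 1-forms. Continuous versus smooth static linearization is studied for continuous-time systems in [2]. Three ideas are borrowed from other fields. Describing a family of submanifolds by the Taylor coefficients of its defining equations is the idea of the Segre map in CR geometry [1]. Its algebraic counterpart is the field of definition of a variety [18]. Merging states with the same predecessors is the amalgamation of symbolic dynamics [19].

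Sections 2 and 3 recall forward-flatness and the two tests. Section 4 contains the construction of the first integrals and the main theorem, Section 5 treats algebraic systems without rank conditions, and Section 6 gives examples.

## 2 Discrete-time Systems and Forward-flatness

Let

$$x^+=f(x,u),\qquad \operatorname{rank}(\partial_{(x,u)}f)=n,\tag{1}$$

be a system with $n$ states, $m$ inputs and an equilibrium at the origin. Redundant inputs are allowed. All functions are germs at the origin, and $\subset$ includes equality.

An analytic germ is called *Nash* if it is algebraic over the rational functions. Throughout, $\mathcal C$ denotes the class of smooth, analytic or Nash germs, and $f\in\mathcal C$. Each class is closed under composition, differentiation, substitution of small constants and local inversion; see [3] for the Nash case.

We often use the following consequence. If $h^1,\dots,h^p\in\mathcal C$ have independent differentials and $g\in\mathcal C$ satisfies $\mathrm dg\in\operatorname{span}\{\mathrm dh\}$, then $g=G(h)$ with $G\in\mathcal C$. To find $G$, one completes $h$ to a coordinate system by some of the given coordinates and inverts.

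*Adapted coordinates* are coordinates of class $\mathcal C$, centered at the origin, of the form

$$\theta=f(x,u),\qquad \xi=h(x,u).\tag{2}$$

We write $\Theta=\operatorname{span}\{\mathrm df\}$, so that $\Theta^\perp=\operatorname{span}\{\partial_\xi\}$. The forward-shift is

$$\delta\big(g(x,u,u_{[1]},\dots)\big)=g(f(x,u),u_{[1]},u_{[2]},\dots).$$

It is injective because $f$ is a submersion. On functions and 1-forms that involve only $\theta$, the backward-shift $\delta^{-1}$ replaces $\theta$ by $x$. The shift of free variables $y,y_{[1]},\dots$ is denoted by $\delta_y$.

**Definition 1.** The system (1) is *topologically forward-flat* if there are continuous germs $y=\varphi(x,u,\dots,u_{[q]})$, with $m$ components, and $F=(F_x,F_u)(y,\dots,y_{[r]})$, which vanish at the origin and satisfy

$$(x,u)=F(\varphi,\delta\varphi,\dots,\delta^r\varphi),\tag{3a}$$

$$\delta_yF_x=f(F_x,F_u),\tag{3b}$$

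$$y=\varphi(F_x,F_u,\delta_yF_u,\dots,\delta_y^qF_u).\tag{3c}$$

It is *forward-flat in the class* $\mathcal C$ if the flat output $\varphi$ and the parameterization $F$ can be chosen in $\mathcal C$.

For smooth maps, (3a) implies (3b) and (3c), so that we recover the usual definition. Indeed, the differentials of $x,u,u_{[1]},\dots$ at the origin span an $\mathbb R[\delta]$-module of rank $m$. By (3a), the $m$ elements $\mathrm d\varphi^j$ generate this module, and hence form a basis. Thus $(\varphi,\dots,\delta^N\varphi)$ is a submersion for every $N$. Since (3b) and (3c) hold after substituting $\varphi$ for $y$, they hold identically.

## 3 Geometric Tests for Forward-flatness

The test of [10] uses the following sequence.

**Algorithm 2.** Set $P_1=\operatorname{span}\{\mathrm dx\}$. For $k\ge1$:

1. Take a basis of $P_k\cap\Theta$.
2. Let $P_{k+1}^+$ be spanned by this basis and all its iterated Lie derivatives along the vector fields $\partial_{\xi^j}$.
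3. Set $P_{k+1}=\delta^{-1}(P_{k+1}^+)$.

We call the origin *regular* if, for every $k$, the pointwise intersection in Step 1 and the pointwise span in Step 2 have constant dimension nearby. This is the constant rank setting of the tests, and it is assumed in Sections 3 and 4.

The codistribution $P_{k+1}^+\subset\Theta$ is the smallest $\Theta^\perp$-invariant extension of $P_k\cap\Theta$, so it does not depend on the choice of $\xi$. It has a basis that involves only $\theta$. Indeed, if a basis is normalized to contain an identity block, its $\xi$-derivatives lie in $P_{k+1}^+$ and vanish in that block, so they are zero.

Put $P_0=\operatorname{span}\{\mathrm dx,\mathrm du\}$ and $P_1^+=\Theta$. Since all three steps preserve inclusions,

$$P_{k+1}\subset P_k,\qquad P_k\cap\Theta\subset P_{k+1}^+\subset\Theta,\qquad k\ge0.\tag{4}$$

Let $\bar k$ be the first index with $P_{\bar k+1}=P_{\bar k}$. From there on the sequence is constant.

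The test of [8] starts with $E_0=\operatorname{span}\{\partial_u\}$. It takes the largest projectable subdistribution $D_{k-1}\subset E_{k-1}$ and its pushforward $\Delta_k=f_*(D_{k-1})$. Renaming $x^+$ as $x$ and adding $\operatorname{span}\{\partial_u\}$ gives $E_k$.

**Theorem 3** ([8], [10], [16]). *At a regular equilibrium, the system is smoothly forward-flat if and only if $P_{\bar k}=0$. Moreover, $E_{k-1}^\perp=P_k$ for $1\le k\le\bar k$, and $D_{k-1}^\perp=P_k+P_{k+1}^+$ for $1\le k<\bar k$.*

We denote the number of 1-forms added in Step 2 by

$$\rho_k=\dim(P_{k+1})-\dim(P_k\cap\Theta).$$

It is the rank of the matrix $M$ of $\xi$-derivatives on which the proof of duality in [16] is based.

## 4 First Integrals of the Sequences

The matrix $M$ of [16] is formed from a normalized basis of $P_k\cap\Theta$. We use another basis, in which the coefficient rows and all their $\xi$-derivatives are gradients with respect to $\theta$.

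### 4.1 Technical Results

**Proposition 4.** *Let the origin be regular, let $k\ge1$, and let $z_k(x)$ be a tuple in $\mathcal C$ with $z_k(0)=0$ whose differentials form a basis of $P_k$. Split $z_k=(\zeta_k,\eta_k)$ such that $\mathrm d\zeta_k$ is a basis of $P_k+\Theta$ modulo $\Theta$ at the origin. Then*

$$\eta_k(x)=g_k\big(f(x,u),\zeta_k(x)\big)\tag{5}$$

*for a unique $g_k(\theta,\zeta)\in\mathcal C$. The codistribution $P_{k+1}$ is spanned by the differentials of the functions*

$$\partial_\zeta^\beta g_k^s(x,0),\tag{6}$$

*where $s$ runs over the components of $g_k$ and $\beta$ over all multi-indices. For every sufficiently small $\varepsilon>0$, it is also spanned by the differentials of*

$$g_k^s(x,c),\qquad c\ \text{constant},\ |c|<\varepsilon.\tag{7}$$

*A basis is given by the differentials of $g_k(x,0)$ and of $\rho_k$ further members of either family.*

*Proof.* Choose adapted coordinates with $\xi=(\zeta_k,\nu)$, where $\nu$ consists of components of $(x,u)$. By regularity, $P_k+\Theta$ has constant dimension, so it equals $\operatorname{span}\{\mathrm d\theta,\mathrm d\zeta_k\}$ near the origin. Hence $\eta_k$ is independent of $\nu$, which is (5).

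The 1-forms

$$\omega^s=\mathrm d\eta_k^s-\sum_j\partial_{\zeta^j}g_k^s\,\mathrm d\zeta_k^j=\sum_i\partial_{\theta^i}g_k^s(\theta,\zeta_k)\,\mathrm d\theta^i$$

are independent and lie in $P_k\cap\Theta$. Their number is $\dim(P_k)-\dim(\zeta_k)=\dim(P_k\cap\Theta)$, so they form a basis. Their Lie derivatives along $\partial_\nu$ vanish, and the others are

$$L_{\partial_\zeta}^\beta\omega^s=\sum_i\partial_{\theta^i}\big(\partial_\zeta^\beta g_k^s\big)(\theta,\zeta_k)\,\mathrm d\theta^i.\tag{8}$$

At every point, the forms (8) span $P_{k+1}^+$. By Section 3, their coefficient rows therefore span a subspace $V(\theta)\subset\mathbb R^n$ that is independent of $\xi$. We may thus evaluate (8) at $\xi=0$, and the backward-shift gives the claim for (6).

Now let $V'(\theta)$ be the span of the rows $\partial_\theta g_k^s(\theta,c)$ with $|c|<\varepsilon$. These are the coefficient rows of $\omega^s$ at the points $(\theta,c,0)$, so $V'(\theta)\subset V(\theta)$. The smooth maps $c\mapsto\partial_\theta g_k^s(\theta,c)$ take values in the linear subspace $V'(\theta)$, and so do all their derivatives at $c=0$. These derivatives span $V(\theta)$, which proves the claim for (7).

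Finally, the components of $g_k(x,0)$ have independent differentials because the $\omega^s$ are independent. Complete them at the origin by $\rho_k$ members of (6) or (7). Since $P_{k+1}$ has constant dimension, the result is a basis nearby. $\square$

Proposition 4 reproduces its own hypothesis for $k+1$, and can therefore be iterated.

**Algorithm 5.** Set $z_0=(x,u)$ and $z_1=x$. For $k\ge1$:

1. Split $z_k=(\zeta_k,\eta_k)$ as in Proposition 4.
2. Express $\eta_k$ in the form (5).
3. Select from (6) or from (7) a maximal set of functions with independent differentials at the origin. Subtract their values at the origin and call the result $z_{k+1}$.

If $\eta_k$ is empty, so is $z_{k+1}$. Step 2 requires one local inversion. With the family (7), derivatives are needed only for the selections at the origin.

The next proposition identifies the components of a flat output.

**Proposition 6.** *For $k\ge0$, let $\varphi_k$ consist of components of $z_k$ whose differentials form a basis of $P_k+\Theta$ modulo $P_{k+1}+\Theta$. Then the differentials of*

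$$\varphi_k,\quad \zeta_{k+1},\quad \delta(z_{k+1})\tag{9}$$

*form a basis of $P_k+P_{k+1}^+$.*

*Proof.* By (4), the forms $\mathrm d\varphi_k,\mathrm d\zeta_{k+1}$ lie in $P_k$. They are a basis of $P_k+\Theta$ modulo $\Theta$, and hence

$$P_k=\operatorname{span}\{\mathrm d\varphi_k,\mathrm d\zeta_{k+1}\}\oplus(P_k\cap\Theta).$$

Now add $P_{k+1}^+$. It has the basis $\mathrm d\delta(z_{k+1})$ and lies between $P_k\cap\Theta$ and $\Theta$. $\square$

We also need two properties of continuous parameterizations. Let $\mathbf y=(y(0),y(1),\dots)$ denote a bounded sequence in $\mathbb R^m$, measured in the supremum norm. We write $F(\mathbf y)$ for $F(y(0),\dots,y(r))$, and $(a,\mathbf y)$ for the sequence with the additional first entry $a$. Then (3b) reads

$$f\big(F(a,\mathbf y)\big)=F_x(\mathbf y).\tag{10}$$

**Lemma 7.** *Let (1) be topologically forward-flat. Regularity is not required.*

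(i) *If $\mathbf y$ and $p=(x,u)$ are sufficiently small and $f(p)=F_x(\mathbf y)$, then $p=F(a,\mathbf y)$ for some $a$, which tends to zero with $(p,\mathbf y)$.*

(ii) *The map $\mathbf y\mapsto F(\mathbf y)$ is open near zero.*

*Proof.* By (3b), applying $F$ to the shifts of $\mathbf y$ gives a small trajectory $(x(t),u(t))$, $t\ge0$. By (3c), its flat output is $\mathbf y$.

For (i), put $p$ in front of this trajectory. The result is again a small trajectory, and its flat output has the form $(a,\mathbf y)$. The value $a$ is small by the continuity of $\varphi$, and (3a) gives $p=F(a,\mathbf y)$.

For (ii), let $p$ vary near $F(\mathbf y)$, and replace the entries $y(t)$, $t\le r$, by $(\delta^t\varphi)(p,u(1),u(2),\dots)$. The new sequence depends continuously on $p$ and equals $\mathbf y$ for $p=F(\mathbf y)$. By (3a), it is mapped to $p$. Thus $F$ has a continuous local section through every small $\mathbf y$. $\square$

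For $l\ge-1$, let $S_l$ be the space of pairs $(\mathbf y,\mathbf y')$ with $y(t)=y'(t)$ for $0\le t\le l$. In particular, $S_{-1}$ contains all pairs. For $l\ge0$, the elements of $S_l$ are exactly the pairs $\big((a,\mathbf y),(a,\mathbf y')\big)$ with $(\mathbf y,\mathbf y')\in S_{l-1}$.

### 4.2 Main Result

**Theorem 8.** *Let the system (1) be of class $\mathcal C$, and let the origin be regular. With at most $n$ local inversions, Algorithm 5 yields tuples $z_1,\dots,z_{\bar k}\in\mathcal C$ such that*

$$E_{k-1}^\perp=P_k=\operatorname{span}\{\mathrm dz_k\},\qquad D_{k-1}^\perp=\operatorname{span}\{\mathrm dz_k,\mathrm d\delta(z_{k+1})\}\tag{11}$$

*for the indices of Theorem 3. Furthermore, the following are equivalent:*

(i) *The system is topologically forward-flat.*

(ii) *$P_{\bar k}=0$.*

(iii) *The system is forward-flat in the class $\mathcal C$.*

*In this case, the tuple $\varphi=(\varphi_0,\dots,\varphi_{\bar k-1})$ of Proposition 6 is a flat output with a parameterization in $\mathcal C$.*

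*Proof.* Proposition 4 and Theorem 3 give (11). The dimensions of $P_1,\dots,P_{\bar k}$ decrease strictly, so there are at most $n$ steps. Since (iii) obviously implies (i), two implications remain.

*Step 1: (ii) implies (iii).* The number of components of $\varphi$ is

$$\dim(P_0+\Theta)-\dim(P_{\bar k}+\Theta)=m.$$

By Proposition 6, the functions (9) have independent differentials, whose span contains $\mathrm dz_k$. Hence

$$z_k=G_k\big(\varphi_k,\zeta_{k+1},\delta(z_{k+1})\big),\qquad G_k\in\mathcal C.$$

Recall that $\zeta_{k+1}$ is part of $z_{k+1}$ and that $z_{\bar k}$ is empty. By downward induction, every $z_k$ is a function of class $\mathcal C$ of $\varphi$ and finitely many of its forward-shifts. For $z_0=(x,u)$ this is (3a).

*Step 2: (i) implies (ii).* Run Algorithm 5 with the family (6), and consider the statement

$$z_k\big(F_x(\mathbf y)\big)=z_k\big(F_x(\mathbf y')\big)\quad\text{for all small }(\mathbf y,\mathbf y')\in S_l.\tag{12}$$

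It holds for $(k,l)=(1,r)$. We show that if it holds for $(k,l)$ with $l\ge0$, then it holds for $(k+1,l-1)$.

Take a small pair $(\mathbf y,\mathbf y')\in S_{l-1}$, and put $\theta=F_x(\mathbf y)$ and $\theta'=F_x(\mathbf y')$. For small $c$, let $p$ be the point with adapted coordinates $(\theta,\zeta_k,\nu)=(\theta,c,0)$. By Lemma 7(i), $p=F(a,\mathbf y)$ with a small $a$. Define $p'=F(a,\mathbf y')$. Then $f(p')=\theta'$ by (10), and $z_k$ has the same value at $p$ and $p'$ by the induction hypothesis. In particular, $\zeta_k(p')=c$. Evaluating (5) at both points gives

$$g_k(\theta,c)=\eta_k(p)=\eta_k(p')=g_k(\theta',c).$$

This holds for all $(\mathbf y,\mathbf y',c)$ in a neighborhood of zero. Differentiating with respect to $c$ at $c=0$ shows that all functions (6) agree at $\theta$ and $\theta'$. This is (12) for $(k+1,l-1)$.

After $r+1$ steps we reach $(k,l)=(r+2,-1)$. Taking $\mathbf y'=0$ and using Lemma 7(ii), we find that $z_{r+2}$ vanishes near the origin. Hence $P_{r+2}=0$, and therefore $P_{\bar k}=0$. $\square$

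In particular, the state transformation that straightens out all $\Delta_k$ simultaneously is available without the Frobenius theorem. One starts with $z_{\bar k}$ and successively appends independent components of $z_{\bar k-1},\dots,z_1$.

The construction has a simple interpretation. The graph of $g_k(\theta,\cdot)$ is the set of values that $z_k$ takes on the predecessors of the state $\theta$. Locally, two states therefore lie on the same leaf of $P_{k+1}$ exactly when their predecessors meet the same leaves of $P_k$.

**Remark 9.** Let $x=\psi(\theta,\xi)$ be obtained by inverting (2). By [17], see also [11], the system (1) is backward-flat if and only if $\theta^+=\psi(\theta,\xi)$ is forward-flat. The flat outputs correspond to each other by time reversal. Since $\psi\in\mathcal C$, Theorem 8 also yields backward-flat outputs in $\mathcal C$ without integration, provided that the origin is regular for this associated system.

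## 5 Further Properties of Algebraic Systems

In this section $f$ is Nash, and the origin need not be regular. Let $\mathcal K\subset\mathcal L\subset\mathcal F$ be the fields of fractions of the Nash germs in $x$, in $(x,u)$, and in finitely many of the variables $(x,u,u_{[1]},\dots)$, respectively. The shift extends to $\mathcal F$, and we put $\mathcal K^+=\delta(\mathcal K)\subset\mathcal L$.

All spans are now taken over $\mathcal L$, i.e., all ranks are generic ranks. Recall that elements of these fields are algebraically independent over $\mathbb R$ if and only if their differentials are linearly independent. We fix Nash adapted coordinates $(\theta,\xi)$.

The following notion is in the spirit of the difference-algebraic approach [4].

**Definition 10.** A *generic algebraic flat output* is an $m$-tuple $\varphi$ in $\mathcal F$ such that $x$ and $u$ are algebraic over $\mathbb R(\varphi,\delta\varphi,\delta^2\varphi,\dots)$.

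Such an output, or its parameterization, may be singular at the origin. Its shifts are algebraically independent. Otherwise, shifting a relation would bound the transcendence degree of $\mathbb R(\varphi,\dots,\delta^N\varphi)$ by $(m-1)N$ plus a constant. However, $u,\dots,u_{[N-r]}$ are algebraic over this field for a fixed $r$.

We now replace the explicit equations (5) by implicit ones.

**Algorithm 11.** Set $z_0=(x,u)$ and $z_1=x$. For $k\ge1$:

1. Split $z_k=(\zeta_k,\eta_k)$, with $\zeta_k$ maximal such that $(f,\zeta_k)$ is algebraically independent.
2. For every component $\eta_k^s$, determine the irreducible polynomial equation over $\mathcal K^+$ satisfied by $(\zeta_k,\eta_k^s)$. Normalize one coefficient, so that it reads
$$Q=w_0+\sum_{\alpha=1}^N c_\alpha(\theta)\,w_\alpha=0\tag{13}$$
with distinct monomials $w_0,\dots,w_N$ in $(\zeta_k,\eta_k^s)$ and nonzero $c_\alpha\in\mathcal K$.
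3. Let $z_{k+1}$ be a maximal algebraically independent family among the functions $c_\alpha(x)$ from all these equations.

Step 2 is well defined. The field $\mathcal K^+$ is algebraic over $\mathbb R(f)$, so $\zeta_k$ is algebraically independent over $\mathcal K^+$, while $\eta_k^s$ is algebraic over $\mathcal K^+(\zeta_k)$. Hence the polynomials over $\mathcal K^+$ that vanish at $(\zeta_k,\eta_k^s)$ are the multiples of a single irreducible one.

**Proposition 12.** (i) *For each equation (13), the functions $w_1,\dots,w_N$ are linearly independent over $\mathcal K^+$. If $B$ is a common Nash denominator of them, there are $N$ multi-indices $\beta$ such that the matrix*

$$W(\theta,\xi)=\big[\partial_\xi^\beta(Bw_\alpha)\big]_{\beta,\alpha}$$

*satisfies $\det W(\theta,0)\not\equiv0$.*

(ii) *The differentials $\mathrm dz_k$ form a basis of the codistribution $P_k$ of Algorithm 2, computed over $\mathcal L$.*

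*Proof.* (i) A linear relation among $w_1,\dots,w_N$ is a polynomial multiple of $Q$ whose degree does not exceed that of $Q$. It is thus a scalar multiple of $Q$. Since it does not contain $w_0$, it is zero.

The Taylor coefficients $\partial_\xi^\beta(Bw_\alpha)(\theta,0)$, for all $\beta$, form a matrix over $\mathcal K^+$ with $N$ columns. By analyticity, a nonzero vector in its kernel would give a linear relation among the $w_\alpha$. Hence the matrix has a nonzero minor of order $N$.

(ii) Assume the claim for $k$. Differentiating (13) gives

$$\omega^s:=\sum_\alpha Bw_\alpha\,\mathrm dc_\alpha(\theta)=-B\big(\partial_\zeta Q\,\mathrm d\zeta_k+\partial_\eta Q\,\mathrm d\eta_k^s\big).$$

The polynomial $\partial_\eta Q$ is nonzero and of lower degree than $Q$, so it does not vanish at $(\zeta_k,\eta_k^s)$. The $\omega^s$ are therefore independent elements of $P_k\cap\Theta$, and by their number they form a basis. Their Lie derivatives are

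$$L_{\partial_\xi}^\beta\omega^s=\sum_\alpha\partial_\xi^\beta(Bw_\alpha)\,\mathrm dc_\alpha(\theta).$$

Since $W$ is invertible over $\mathcal L$, these forms span the same space as the $\mathrm dc_\alpha(\theta)$. Hence $P_{k+1}^+$ has the basis $\mathrm d\delta(z_{k+1})$. $\square$

**Theorem 13.** *For a Nash system (1), the following are equivalent:*

(i) *Algorithm 11 reaches an empty tuple.*

(ii) *The system has a generic algebraic flat output.*

*Both hold if the system is topologically forward-flat. If they hold, $f$ is rational, and $\mathbb R(f)$ is algebraically closed in $\mathbb R(x,u)$, then a generic algebraic flat output can be chosen in $\mathbb R(x,u)$.*

The last hypothesis means that the generic complex fibre of $f$ is irreducible. It holds, for instance, if $f$ can be completed to a birational map $(f,h)$.

*Proof. Step 1: (i) implies (ii).* The inclusions (4) and the proof of Proposition 6 remain valid over $\mathcal L$. Choose the $\varphi_k$ accordingly. Together they have $m$ components. By Proposition 6, $z_k$ is algebraic over $\mathbb R(\varphi_k,z_{k+1},\delta(z_{k+1}))$. Downward induction to $z_0=(x,u)$ proves (ii).

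*Step 2: (ii) implies (i).* The elements $y^j_{[i]}=\delta^i\varphi^j$ form a transcendence basis of $\mathcal F$. The derivations $v_i^j=\partial/\partial y_{[i]}^j$ extend uniquely to $\mathcal F$. They satisfy $v_{i+1}^j\circ\delta=\delta\circ v_i^j$, since this identity holds on the transcendence basis and passes to algebraic extensions.

For some $r$, the tuple $z_1=x$ is annihilated by all $v_i^j$ with $i>r$. Suppose that $z_k$ is annihilated by all $v_i^j$ with $i>l$, where $l\ge0$. Applying such a derivation to (13) gives

$$\sum_\alpha\delta\big(v_{i-1}^jc_\alpha\big)\,Bw_\alpha=0.$$

Elements of $\delta(\mathcal F)$ are functions of $(\theta,u_{[1]},\dots)$ and do not depend on $\xi$. Applying the operators $\partial_\xi^\beta$ and inverting $W$ therefore yields $v_{i-1}^jc_\alpha=0$. Thus $z_{k+1}$ is annihilated by all $v_i^j$ with $i>l-1$.

By induction, the components of $z_{r+2}$ are annihilated by all $v_i^j$ and are hence constant. As they are algebraically independent, $z_{r+2}$ is empty.

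*Step 3: topological forward-flatness implies (i).* We say that a statement holds *generically in* $S_l$ if it holds on a dense open subset of a neighborhood of zero. By Lemma 7(ii), the maps that send a pair in $S_l$ to $F(\mathbf y)$ and to $F(\mathbf y')$ are continuous and open near zero. Consequently, a nonzero analytic germ is generically nonzero at both points.

We prove the generic version of (12), which holds for $(k,l)=(1,r)$. Assume it for $(k,l)$ with $l\ge0$. For $(\mathbf y,\mathbf y')\in S_{l-1}$, put $\theta=F_x(\mathbf y)$ and $\theta'=F_x(\mathbf y')$. Generically, each monomial in (13) has the same value at $F(a,\mathbf y)$ and at $F(a,\mathbf y')$. Evaluating (13) at these two points, using (10) and subtracting, we obtain

$$\sum_\alpha\big(c_\alpha(\theta)-c_\alpha(\theta')\big)\,(Bw_\alpha)\big(F(a,\mathbf y)\big)=0.\tag{14}$$

Let $C$ be a common denominator of the $c_\alpha$. By continuity, (14) holds for all small $(a,\mathbf y,\mathbf y')$ with $C(\theta)C(\theta')\ne0$.

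Now fix a small pair with $C(\theta)C(\theta')\det W(\theta,0)\ne0$. This condition holds generically in $S_{l-1}$. By Lemma 7(i), the point $F(a,\mathbf y)$ in (14) can be replaced by $(\theta,\xi)$ with any small $\xi$. Applying the operators $\partial_\xi^\beta$ at $\xi=0$ gives $c_\alpha(\theta)=c_\alpha(\theta')$ for all $\alpha$. There are finitely many equations (13), so (12) holds generically for $(k+1,l-1)$.

For $(k,l)=(r+2,-1)$, the identity holds on a product of two nonempty open sets. Since $F$ is open, the components of $z_{r+2}$ are constant on an open set, and hence constant. Again $z_{r+2}$ is empty.

*Step 4: rationality.* In characteristic zero, the hypothesis says that $\mathbb R(x,u)$ is a regular extension of $\mathbb R(f)$. It is then linearly disjoint from every algebraic extension of $\mathbb R(f)$ [13, Ch. VIII, §4], in particular from $\mathcal K^+$.

Suppose that $z_k$ is rational. The rational functions $w_0,\dots,w_N$ are linearly dependent over $\mathcal K^+$, and hence over $\mathbb R(f)$. By Proposition 12(i), their relation is unique up to a factor, so $c_\alpha(\theta)\in\mathbb R(f)$. Thus $z_{k+1}$ is rational. By induction, so is the output constructed in Step 1. $\square$

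Under the hypotheses of Step 4, the equations (13) are found by polynomial elimination, and not even a local inversion is required.

## 6 Examples

### 6.1 Academic Example

The following system is used in [16] to illustrate the two tests:

$$\begin{aligned}
x^{1,+}&=\frac{x^2+x^3+3x^4}{u^1+2u^2+1},&\quad x^{2,+}&=x^1(x^3+1)(u^1+2u^2-3)+x^4-3u^2,\\
x^{3,+}&=u^1+2u^2,& x^{4,+}&=x^1(x^3+1)+u^2.
\end{aligned}$$

With $\zeta_1=(x^1,x^3)$, the equations (5) are

$$\begin{aligned}
x^4&=\theta^2+3\theta^4-\zeta^1(\zeta^2+1)\theta^3,\\
x^2&=\theta^1(\theta^3+1)-\zeta^2-3\big(\theta^2+3\theta^4-\zeta^1(\zeta^2+1)\theta^3\big).
\end{aligned}$$

On the right-hand sides, we replace $\theta$ by $x$, and $\zeta$ first by $(0,0)$ and then by $(\varepsilon,0)$. Up to constant linear combinations, this gives

$$z_2=\big(x^1(x^3+1),\ x^3,\ x^2+3x^4\big).$$

Taking the first two components as $\zeta_2$, the next equation (5) is

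$$x^2+3x^4=\theta^1(\theta^3+1)-\zeta^2.$$

Hence $z_3=x^1(x^3+1)$. Now $\zeta_3=z_3$, and $z_4$ is empty. Proposition 6 selects the flat output

$$y=\big(x^1(x^3+1),\ x^3\big).$$

Indeed,

$$x^1=\frac{y^1}{y^2+1},\quad x^3=y^2,\quad x^4=y^1_{[2]}-(1+y^1)y^2_{[1]},\quad x^2=y^1_{[1]}-y^2-3x^4,$$

and the last two system equations determine $u$.

### 6.2 The Inversions Cannot Be Avoided

Consider the polynomial system

$$x^{1,+}=u,\qquad x^{2,+}=(x^1)^5+(1+u)x^1,$$

which is regular at the origin. Algorithm 5 yields the Nash flat output $y=g(x)$ defined by

$$g^5+(1+x^1)g=x^2,\qquad g(0)=0,\tag{15}$$

with $y_{[1]}=x^1$ and $y_{[2]}=u$.

Every other analytic or generic algebraic flat output $\tilde y$ is a function of $y$ alone. Otherwise it would depend on a highest shift $y_{[q]}$ with $q\ge1$. Every nonconstant function of $\tilde y,\tilde y_{[1]},\dots$ would then depend on a proper shift of $y$, and $y$ could not be recovered. Consequently,

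$$\partial_{x^1}\tilde y\,/\,\partial_{x^2}\tilde y=\partial_{x^1}g\,/\,\partial_{x^2}g=-g.$$

The left-hand side of (15), as a polynomial in $g$, has four distinct critical values. The Galois group of (15) over $\mathbb C(x)$ is therefore $S_5$. Since derivatives of radical expressions are radical expressions, no flat output is rational or expressible by radicals. In particular, the irreducibility hypothesis in Theorem 13 cannot be omitted.

### 6.3 Non-regular Equilibria

The system

$$x^{1,+}=x^1+(x^2)^3,\qquad x^{2,+}=u$$

is topologically forward-flat, with $y=x^1$ and $x^2=(y_{[1]}-y)^{1/3}$. It is not smoothly forward-flat, because its linearization at the origin is not reachable. Regularity is thus needed in Theorem 8. Algorithm 11 still finds the output $x^1$.

If the cube is replaced by a square, $x^1$ remains a generic algebraic flat output. However, states with $x^1>0$ can no longer be steered to the origin, whereas Lemma 7(ii) would allow this for a topologically forward-flat system, by means of a finitely supported $\mathbf y$. The conditions of Theorem 13 therefore do not imply topological forward-flatness.

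### 6.4 Comparison with Continuous Time

The bilinear system

$$\dot x^1=x^2+x^1u,\qquad \dot x^2=u$$

is static feedback linearizable at the origin, with $y=x^1e^{-x^2}$ and $\dot y=x^2e^{-x^2}$. By the argument of Section 6.2, with derivatives in place of shifts, an algebraic flat output would be a function of $y$. It would then be constant on the transcendental curves $x^1=c\,e^{x^2}$, $c\ne0$, which is impossible for a nonconstant algebraic function. The algebraicity statements of Theorems 8 and 13 are therefore false in continuous time.

## 7 Conclusion

At a regular equilibrium, the first integrals of both tests for forward-flatness can be read off from the equations that describe the predecessors of a state. Flat outputs are thus obtained without solving differential equations, they belong to the same class as the system, and continuous flat outputs exist only if smooth ones do. For Nash systems, an implicit version of the construction needs no regularity and decides the existence of a generic algebraic flat output.

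Two questions remain open. We have not shown that a Nash system which is smoothly forward-flat at a non-regular equilibrium has a Nash flat output and parameterization at that very point. We also do not know whether algebraic flat outputs suffice for general flatness, where forward- and backward-shifts occur together.
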